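\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,hyperref}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label=\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\En}{\mathcal{E}}
\renewcommand{\H}{\mathcal{H}}
\renewcommand{\d}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

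\title{Particle Collapse for Moreau Envelopes of $f$-Divergences in Reproducing Kernel Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularizing an $f$-divergence by a squared maximum mean discrepancy (MMD) allows one to approximate a target measure by moving $N$ particles.
We ask what these particles do if $N$ is fixed and the regularization parameter $\lambda$ tends to zero.
For targets with a density and smooth kernels, such as the Gaussian and the inverse multiquadric, the answer is that they collapse.
For the Kullback-Leibler (KL) divergence, we prove in every dimension that the minimal energy is $(\gamma_N/4+o(1))\log(1/\lambda)$, where $\gamma_N$ is determined by counting lattice points in simplices.
All nearly optimal configurations shrink to a point, and the minimizers approach the modes of the target.
Then, we derive sharp power laws for the Tsallis divergences with infinite and finite recession constants.
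Lastly, we show that the particles of the regularized KL flow on the real line attract each other.
If the kernel is wide enough, they merge in finite time as $\lambda\to0$ and afterwards perform gradient ascent on the log-density of the target.
\end{abstract}

%--------------------------------------------------------------------------
\section{Introduction}
%--------------------------------------------------------------------------
Many methods in sampling and generative modeling approximate a target $\nu$ on $\R^d$ by an empirical measure $\mu_x=\frac1N\sum_{i=1}^N\delta_{x_i}$ that minimizes some discrepancy.
If $\nu$ has a density, an $f$-divergence $D_f$ cannot serve this purpose, since it takes the same value on all empirical measures.
Glaser, Arbel and Gretton \cite{GAG} and Stein, Neumayer, Rux and Steidl \cite{SNRS} work instead with
\begin{equation}\label{eq:primal}
D_N^\lambda(x)\coloneqq\min_{\sigma\in\M_+(\R^d)}\Bigl\{D_f(\sigma\mid\nu)+\frac1{2\lambda}d_K(\mu_x,\sigma)^2\Bigr\},\qquad x\in\R^{dN},
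\end{equation}
where $d_K$ is the maximum mean discrepancy (MMD) of a kernel $K$.
This is a Moreau envelope in the reproducing kernel Hilbert space (RKHS) of $K$.
As a functional of the measure, it converges to $D_f(\cdot\mid\nu)$ for $\lambda\to0$ in the sense of Mosco \cite{SNRS}.
For the Kullback-Leibler (KL) divergence, one therefore expects that the particles imitate a diffusion if $\lambda$ is small.
Accordingly, $\lambda$ is decreased during the computation in \cite{CMGKGS,SNRS}, while the number of particles stays the same.

In this paper, we determine the behavior of \eqref{eq:primal} for fixed $N$ and $\lambda\to0$.
It is the opposite of a diffusion.
Our first result concerns minimizers.
Let
\begin{equation}\label{eq:gamma}
\gamma_n\coloneqq\min\bigl\{|a|_1: a\in[0,\infty)^d,\ \#\Lambda(a)\le n\bigr\},\qquad \Lambda(a)\coloneqq\{u\in\N_0^d: a\cdot u<1\}.
\end{equation}
For the KL divergence, smooth kernels and any target with a bounded continuous density, we prove that
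\[
\min_x D_N^\lambda(x)=\Bigl(\frac{\gamma_N}4+o(1)\Bigr)\log\frac1\lambda,
\]
and that all nearly optimal configurations have diameter at most $\lambda^c$ for some $c>0$.
For the Tsallis-$\alpha$ divergences, the logarithm is replaced by a power of $\lambda$, which we also determine.
Our second result concerns the Wasserstein gradient flow for the KL divergence and $d=1$.
We show that separated groups of particles attract each other with a force that does not vanish with $\lambda$.
If the kernel is wide compared to the initial configuration, the variance of the particles drops below $\lambda^c$ within a time that is independent of $\lambda$, and it never recovers.

The mechanism is easiest to see on the line.
Replacing an isolated particle by a bump of width $\delta$ causes an MMD error of order $\delta^2$.
But $N$ distinct points share their first $2N-1$ moments with some density.
Hence, a whole cluster of size $\delta$ can be replaced by a bump of width $\delta$ with an error of order $\delta^{2N}$.
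At the same cost in MMD, the auxiliary measure $\sigma$ can thus be spread much more widely if the particles stay together.
In higher dimensions, clusters can be anisotropic or curved, and the main difficulty is a sharp estimate that holds uniformly over all shapes.

\subsection{Related work}
The closest works are \cite{GAG,SNRS}.
They treat the limit $\lambda\to0$ on the level of measures, which does not distinguish between empirical measures, and \cite{GAG} shows the consistency of the particle scheme for $N\to\infty$ with fixed $\lambda$.
Chen et al.\ \cite{CMGKGS} prove convergence estimates with adaptive $\lambda$ for the $\chi^2$-divergence.
Their functional corresponds to allowing signed measures $\sigma$ in \eqref{eq:primal}, whereas our lower bounds rest on $\sigma\ge0$.
We are not aware of earlier results on minimizers or flows of \eqref{eq:primal} for fixed $N$ and $\lambda\to0$.

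Other deterministic particle methods lose variance for different reasons.
The variance collapse of Stein variational gradient descent in \cite{Ba} is driven by a large dimension.
In the blob method \cite{CCP}, particles cease to interact if the mollifier is much narrower than their distances.
In our setting, the interaction persists and is attractive, already for $d=1$.
Once this is established, we conclude by a second moment argument as for the Keller--Segel model \cite{BDP}.

Several of our tools come from other fields.
Comparing an atomic measure with an arbitrary one through non-negative polynomials and Hermite interpolation is classical in moment theory and is used by Wu and Yang \cite{WY} for Gaussian mixtures.
Our upper bound needs an anisotropic analogue of the Gaussian cubature formulas of Berens, Schmid and Xu \cite{BSX}.
We obtain it from geometrically spaced nodes, in the spirit of the tropical approach to moment cones \cite{BRSVY}.
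For the lower bound, we adapt the degeneration to monomial ideals by de Fernex, Ein and Musta\c{t}\u{a} \cite{dFEM}, which uses results of Demailly and Koll\'ar \cite{DK} and Howald \cite{Ho} on log canonical thresholds.
That such thresholds govern logarithmic terms of free energies is known from singular learning theory \cite{Wa}.

\subsection{Outline of the paper}
Section~\ref{sec:prelim} fixes the setting and an asymptotic notation for clusters of particles.
In Section~\ref{sec:poly}, we relate $\gamma_n$ to non-negative polynomials with $n$ prescribed zeros.
Then, we derive the minimal energy and the collapse of minimizers in Section~\ref{sec:min}.
Section~\ref{sec:flow} deals with the gradient flow.
Finally, Section~\ref{sec:conclusions} describes what remains open.

%--------------------------------------------------------------------------
\section{MMD-regularized \texorpdfstring{$f$}{f}-Divergences of Empirical Measures}\label{sec:prelim}
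%--------------------------------------------------------------------------
Throughout, $d\ge1$ and $N\ge2$ are fixed, and $c,C$ denote positive constants that do not depend on $\lambda$.
We write $\M_+(\R^d)$ for the finite non-negative Borel measures, $\langle\varphi,\mu\rangle\coloneqq\int\varphi\d\mu$, and $\|\varphi\|_{\C^r}$ for the largest supremum norm of a derivative of order at most $r$.
The space $\Pi_n$ of real polynomials on $\R^d$ of degree at most $n$ carries the Euclidean norm $\|\cdot\|$ of the coefficients.

\subsection{Smooth Kernels}
Let $\H_K$ be the RKHS of $K$, let $m_\mu\coloneqq\int K(\cdot,y)\d\mu(y)$, and let
\[
d_K(\mu,\sigma)\coloneqq\|m_\mu-m_\sigma\|_{\H_K}=\sup\bigl\{\langle h,\mu-\sigma\rangle:\|h\|_{\H_K}\le1\bigr\}.
\]

\begin{assumption}\label{as:kernel}
It holds $K(y,w)=\int_{\R^d}e^{\mathrm i\xi\cdot(y-w)}\hat k(\xi)\d\xi$ with an even function $\hat k$ that has finite moments of all orders and is bounded below by a positive constant on every ball.
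\end{assumption}

This covers the Gaussians.
It also covers the inverse multiquadrics $(s^2+|y-w|^2)^{-1/2}$, which are mixtures of $e^{-t|y-w|^2}$ with weight $(\pi t)^{-1/2}e^{-s^2t}$.
By \cite[Thm.~4.21]{SC}, the space $\H_K$ consists of the real functions $h(y)=\int e^{\mathrm i\xi\cdot y}\hat h(\xi)\d\xi$ with $\|h\|_{\H_K}^2=\int|\hat h|^2/\hat k\d\xi<\infty$.
Hence, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:smooth}
\|h\|_{\C^r}\le C_r\|h\|_{\H_K}\qquad\text{for all }r\in\N_0.
\end{equation}
Conversely, $\|h\|_{\H_K}\le C\|h\|_{L^2}$ if $\hat h$ is supported in a fixed ball.
We fix a Schwartz function $\psi$ with $0<\psi\le\psi(0)=1$ and compactly supported $\hat\psi$.
For instance, $\hat\psi$ can be a multiple of $(\eta*\eta)e^{-|\cdot|^2}$ with an even bump function $\eta\ge0$.
Then,
\begin{equation}\label{eq:poly}
\|(\psi P)(\cdot-z)\|_{\H_K}\le C\|P\|\qquad\text{for all }P\in\Pi_{4N},\ z\in\R^d.
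\end{equation}

\subsection{The Particle Functional}
We consider the Tsallis entropy functions $f=f_\alpha$, $\alpha>0$, which are infinite for $t<0$ and otherwise given by
\[
f_\alpha(t)\coloneqq\frac{t^\alpha-\alpha t+\alpha-1}{\alpha-1}\quad(\alpha\ne1),\qquad f_1(t)\coloneqq t\log t-t+1.
\]
The recession constant is $f'_\infty=\infty$ for $\alpha\ge1$ and $f'_\infty=\frac\alpha{1-\alpha}$ for $\alpha<1$.
For $\sigma$ with Lebesgue decomposition $\rho\nu+\sigma^s$, we set $D_f(\sigma\mid\nu)\coloneqq\int f\circ\rho\d\nu+f'_\infty\sigma^s(\R^d)$.
The case $\alpha=1$ is the KL divergence.

\begin{assumption}\label{as:target}
The target $\nu$ is a probability measure with a bounded continuous density.
\end{assumption}

Assumptions~\ref{as:kernel} and~\ref{as:target} are in force from now on.
We use the following facts from \cite[Secs.~3.2, 3.3, 4.2]{SNRS}.
Problem \eqref{eq:primal} has a unique minimizer $\hat\sigma$.
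For $\alpha\ge1$, we have
\begin{equation}\label{eq:dual}
D_N^\lambda(x)=\max_{p\in\H_K}\Bigl\{\langle p,\mu_x\rangle-\langle f^*\circ p,\nu\rangle-\frac\lambda2\|p\|_{\H_K}^2\Bigr\},
\end{equation}
and the maximizer satisfies $\lambda\hat p=m_{\mu_x}-m_{\hat\sigma}$.
In particular,
\begin{equation}\label{eq:apriori}
\lambda\|\hat p\|_{\H_K}^2=\langle\hat p,\mu_x-\hat\sigma\rangle=\lambda^{-1}d_K(\mu_x,\hat\sigma)^2\le2D_N^\lambda(x).
\end{equation}
For $\alpha=1$, we have $f^*(s)=e^s-1$, so the optimality condition of \eqref{eq:dual} and the injectivity of $m$ yield $\hat\sigma=e^{\hat p}\nu$.
Finally, $D_N^\lambda$ has a Lipschitz continuous gradient, and if $x(t)$ solves
\begin{equation}\label{eq:flow}
\dot x_i=-N\nabla_{x_i}D_N^\lambda(x)=-\nabla\hat p(x_i),\qquad i=1,\dots,N,
\end{equation}
then $\mu_{x(t)}$ is the Wasserstein gradient flow of the regularized $f$-divergence.

\subsection{Clusters}
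We often argue along a sequence of pairs $(\lambda,x)$ with $\lambda\to0$.
We suppress its index, ignore finitely many terms, and set $\ell\coloneqq\log(1/\lambda)$.
A corresponding sequence of real numbers $s$ is called
\begin{itemize}
\item \emph{negligible} if $|s|=O(\lambda^c)$ for some $c>0$,
\item \emph{moderate} if $|s|=O(\lambda^{-c})$ for every $c>0$,
\item \emph{appreciable} if $1/s$ is moderate.
\end{itemize}
We write $s\simeq s'$ if $s-s'$ is negligible.
Powers of $\ell$ are moderate, and the product of a moderate and a negligible sequence is negligible.
A sequence that is not appreciable has a negligible subsequence.

We call $(\lambda,x)$ a \emph{clustered sequence} if each distance $|x_i-x_{i'}|$ is negligible or appreciable.
Every sequence has a clustered subsequence.
Having negligible distance is an equivalence relation, whose classes $I_1,\dots,I_J$ are the \emph{clusters}.
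We set $N_j\coloneqq\#I_j$ and $\theta_j\coloneqq N_j/N$, and we choose one particle $z_j$ in each cluster.

\begin{remark}[Uniform bounds]\label{rem:uniform}
Let a quantity be defined on some set of pairs $(\lambda,x)$, and let it be negligible along every clustered sequence in this set.
Then there is $c>0$ such that its modulus is at most $\lambda^c$ whenever $\lambda<c$.
Indeed, along counterexamples for $c=1,\frac12,\frac13,\dots$ it would be appreciable.
\end{remark}

%--------------------------------------------------------------------------
\section{Non-negative Polynomials with Prescribed Zeros}\label{sec:poly}
%--------------------------------------------------------------------------
If $\sigma\ge0$ is close to $\mu_x$ in MMD, then it concentrates where the non-negative functions vanishing at the particles are small.
We show in this section that $\gamma_n$ measures how large this region can be.
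Subsection~\ref{sec:nodes} provides the extremal configurations, and Subsection~\ref{sec:sublevel} the matching bound for arbitrary ones.

\subsection{Lattice Points and Moment Matching}\label{sec:nodes}
The feasible set in \eqref{eq:gamma} is closed, so that the minimum is attained.
All entries of a feasible $a$ are at least $1/n$.

\begin{lemma}\label{lem:gamma}
\begin{enumerate}
\item The sequence $(\gamma_n)_n$ is non-increasing, and $\gamma_{2n}\le(1-\frac1{2d})\gamma_n$.
\item It holds $\gamma_n\ge d(d!\,n)^{-1/d}$, and $\gamma_n\le d/k$ if $n\ge\binom{k-1+d}{d}$.
In particular, $\gamma_n\sim d(d!\,n)^{-1/d}$ as $n\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item The monotonicity is clear.
Let $a$ attain $\gamma_n$, with largest entry $a_1$, and let $a'$ arise from $a$ by halving $a_1$.
The map $u\mapsto(\lfloor u_1/2\rfloor,u_2,\dots,u_d)$ sends $\Lambda(a')$ into $\Lambda(a)$ and is at most two-to-one.
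Hence, $\gamma_{2n}\le\gamma_n-a_1/2$.
\item The unit cubes attached to the points of $\Lambda(a)$ cover the simplex $\{y\ge0:a\cdot y<1\}$, whose volume is $(d!\prod_ia_i)^{-1}\ge d^d/(d!\,|a|_1^d)$.
For the upper bound, take $a=(\frac1k,\dots,\frac1k)$.\qedhere
\end{enumerate}
\end{proof}

For example, $\gamma_1=d$ in every dimension, and $\gamma_n=1/n$ for $d=1$.
For $d=2$, the sequence starts with $2,\frac32,1,1,\frac56,\frac23$.

\begin{lemma}\label{lem:moments}
Let $a$ attain $\gamma_N$ and $U\coloneqq\{v\in\N_0^d:a\cdot v<2\}$.
There are $x^*\in\R^{dN}$ and a probability measure $\sigma^*$ with a bounded, compactly supported density such that $\int y^v\d\sigma^*=\int y^v\d\mu_{x^*}$ for all $v\in U$.
\end{lemma}

\begin{proof}
Let $t\coloneqq(\#U)^2$, and let $x^*$ list the points $(t^{2u_1},\dots,t^{2u_d})$, $u\in\Lambda(a)$, with repetitions if necessary.
The moment vectors of non-negative, bounded, compactly supported densities form a convex cone in $\R^U$.
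Suppose that it does not contain the moment vector of $\mu_{x^*}$.
Then, a separating hyperplane yields a polynomial
\[
g(y)=\sum_{v\in U}c_v\,t^{-|v|^2/2}y^v\not\equiv0\qquad\text{with}\quad g\ge0,\quad\langle g,\mu_{x^*}\rangle\le0.
\]
Thus, $g$ vanishes at all points of $x^*$.
Let $w\in U$ maximize $|c_w|$.
For any $s\in\{-1,1\}^d$, we have
\[
t^{-|w|^2/2}g(s_1t^{w_1},\dots,s_dt^{w_d})=\sum_{v\in U}c_vs^v\,t^{-|v-w|^2/2}.
\]
The terms with $v\ne w$ add up to less than $|c_w|$ in modulus.
Hence, this value is non-zero and has the sign of $c_ws^w$.
Since $g\ge0$, all entries of $w$ are even, that is, $w=2u$ with $u\in\Lambda(a)$.
For $s=(1,\dots,1)$, we see that $g$ does not vanish at the corresponding point of $x^*$, which is a contradiction.
Finally, $\sigma^*$ has mass one because $0\in U$.
\end{proof}

\subsection{Sublevel Sets}\label{sec:sublevel}
For a polynomial map $g\colon\CC^d\to\CC^k$, $g\not\equiv0$, and a compact set $A\subset\CC^d$, let $c_A(g)$ be the supremum of all $c\ge0$ such that $|g|^{-2c}$ is integrable near $A$.
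Clearly, $c_A(g)=\inf_{z\in A}c_{\{z\}}(g)$.
We need two known results.
The first is \cite[Thm.~0.2]{DK}, applied to the plurisubharmonic functions $\log|g|$, which depend continuously on $g\not\equiv0$ in $L^1_{\mathrm{loc}}$.
The second is the Yomdin--Gromov lemma, see \cite{BN,Bu} for proofs.

\begin{theorem}\label{thm:tools}
\begin{enumerate}
\item Let $g^{(m)}\to g\not\equiv0$ coefficientwise with bounded degrees.
Then, $c_A(g)\le\liminf_mc_A(g^{(m)})$.
For $c<c_A(g)$, it holds $|g^{(m)}|^{-2c}\to|g|^{-2c}$ in $L^1$ near $A$.
\item For $n,r\in\N$, there is $C=C(d,n,r)$ such that every non-empty set $\{y\in[-1,1]^d:q(y)\le0\}$ with $q\in\Pi_n$ is the union of the images of at most $C$ maps $\Psi\colon(0,1)^d\to\R^d$ with $\|\Psi\|_{\C^r}\le C$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:sublevel}
Let $y_1,\dots,y_n\in\R^d$ with $|y_i|\le\frac12$.
There is $q\in\Pi_{2n}$ with $\|q\|\le C$, $q(y_1)=\dots=q(y_n)=0$ and $q\ge\prod_i|\cdot-y_i|^2$ such that, for all $0<\gamma<\gamma_n$,
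\[
\vol\{y\in\R^d:q(y)\le\varepsilon^2\}\le C_\gamma\,\varepsilon^\gamma,\qquad0<\varepsilon\le1.
\]
The constants do not depend on the points.
\end{proposition}

\begin{proof}
Let $k\coloneqq\dim\Pi_n-n$.
We choose an orthonormal system $g=(g_1,\dots,g_k)$ in $\Pi_n$ that vanishes at all $y_i$, and set $q\coloneqq|g|^2+\prod_i|\cdot-y_i|^2$.
Only the volume bound requires a proof.

\textbf{Step 1:} \textit{Every orthonormal system $g$ of $k$ elements of $\Pi_n$ satisfies $c_{\{z\}}(g)\ge\gamma_n$ for all $z\in\CC^d$.}
Here, we follow \cite{dFEM}.
Fix $b\in(0,\infty)^d$ with rationally independent entries.
By Gaussian elimination, the complex span of the $g_i(z+\cdot)$ has a basis $(\tilde g_u)_{u\in S}$, where $\tilde g_u(w)-w^u$ contains only monomials $w^v$ with $b\cdot v>b\cdot u$.
The set $S$ consists of all but $n$ of the exponents with $|u|_1\le n$.
For $t\searrow0$, we have $t^{-b\cdot u}\tilde g_u(t^{b_1}w_1,\dots,t^{b_d}w_d)\to w^u$.
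Invertible linear changes of the variables or of the components do not affect $c_{\{0\}}$.
Hence, Theorem~\ref{thm:tools}\,i) gives $c_{\{z\}}(g)\ge c_{\{0\}}((w^u)_{u\in S})$.

We claim that $\min_{u\in S}s\cdot u\le|s|_1/\gamma_n$ for all $s\in[0,\infty)^d$.
By homogeneity, we may assume that this minimum is one, so that $\Lambda(s)\cap S=\emptyset$.
If $\Lambda(s)$ contained an exponent of degree at least $n$, it would contain exponents of all the degrees $0,\dots,n$, which is impossible.
Thus, $\#\Lambda(s)\le n$ and $|s|_1\ge\gamma_n$, as claimed.
Using polar coordinates $|w_i|=e^{-s_i}$, we get for $0<\gamma<\gamma_n$ that
\[
\int_{\max_i|w_i|\le1}\Bigl(\max_{u\in S}|w^u|\Bigr)^{-2\gamma}\d w\le(2\pi)^d\int_{[0,\infty)^d}e^{-2(1-\gamma/\gamma_n)|s|_1}\d s<\infty.
\]

\textbf{Step 2:} \textit{Complex sublevel sets.}
Fix $\gamma<\gamma'<\gamma_n$ and $R>0$.
By Step~1 and Theorem~\ref{thm:tools}\,i), the map $g\mapsto\int_{|z|\le R}|g|^{-2\gamma'}\d z$ is continuous on the compact set of orthonormal systems.
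Hence, uniformly in $g$,
\begin{equation}\label{eq:complex}
\vol\{z\in\CC^d:|z|\le R,\ |g(z)|\le\varepsilon\}\le C\varepsilon^{2\gamma'},\qquad\varepsilon>0.
\end{equation}

\textbf{Step 3:} \textit{Real sublevel sets.}
Fix $r\ge2$ with $d/r\le\gamma'-\gamma$.
Every point of $E\coloneqq\{q\le\varepsilon^2\}$ is within distance $\varepsilon^{1/n}$ of some $y_i$.
Thus, it suffices to consider $\varepsilon<2^{-n-r}$, where $E\subset[-1,1]^d$ and $\delta\coloneqq\varepsilon^{1/r}<\frac12$.
By Theorem~\ref{thm:tools}\,ii) and the area formula, there are $\Psi\colon(0,1)^d\to E$ with $\|\Psi\|_{\C^r}\le C$ and a point $t_0$ with $|\det\nabla\Psi(t_0)|\ge c\vol(E)$.
Let $P$ be the Taylor polynomial of $\Psi$ at $t_0$ of degree $r-1$.
On a cube in $(0,1)^d$ with vertex $t_0$ and side length $\delta$, we have $|P-\Psi|\le C\varepsilon$, and therefore $|g\circ P|\le C\varepsilon$.
Since $g\circ P$ has bounded degree, rescaling and the equivalence of norms show that $|g\circ P|\le C\varepsilon$ also on the \emph{complex} ball $B$ with center $t_0$ and radius $\delta$.
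Moreover, $|P|\le C$ on $B$.
By B\'ezout's theorem, each point of $\CC^d$ has at most $r^d$ preimages under $P$ at which $\det\nabla P\ne0$.
The subharmonicity of $|\det\nabla P|^2$, the area formula and \eqref{eq:complex} now imply
\[
c\,\delta^{2d}\vol(E)^2\le\int_B|\det\nabla P|^2\d z\le r^d\vol\bigl(P(B)\bigr)\le C\varepsilon^{2\gamma'}.
\]
Hence, $\vol(E)\le C\varepsilon^{\gamma'-d/r}\le C\varepsilon^\gamma$.
\end{proof}

%--------------------------------------------------------------------------
\section{Collapse of Minimizers}\label{sec:min}
%--------------------------------------------------------------------------
First, we translate the previous section into statements about the MMD.
Then, we treat $\alpha\ge1$ in Subsection~\ref{sec:infinite} and $\alpha<1$ in Subsection~\ref{sec:finite}.

\subsection{Measures Close to an Empirical Measure}

\begin{lemma}\label{lem:competitor}
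For all small $\varepsilon>0$, there are $x\in\R^{dN}$ and a probability measure $\sigma=\rho\nu$ with $\rho\le C\varepsilon^{-\gamma_N}$ and $d_K(\mu_x,\sigma)\le C\varepsilon^2$.
\end{lemma}

\begin{proof}
Let the density of $\nu$ be positive at $z$.
We define $\mu_x$ and $\sigma$ as the push-forwards of $\mu_{x^*}$ and $\sigma^*$ from Lemma~\ref{lem:moments} under $y\mapsto z+(\varepsilon^{a_1}y_1,\dots,\varepsilon^{a_d}y_d)$.
This map has determinant $\varepsilon^{\gamma_N}$, which gives the bound on $\rho$.
For $\|h\|_{\H_K}\le1$, we insert the Taylor expansion of $h$ at $z$ of degree $2N-1$ into $\langle h,\mu_x-\sigma\rangle$ and use \eqref{eq:smooth}.
The monomials with exponent in $U$ cancel, and the others contribute $O(\varepsilon^2)$.
So does the remainder, since $a_i\ge1/N$.
\end{proof}

Now, consider a clustered sequence.
We apply Proposition~\ref{prop:sublevel} to the points $x_i-z_j$, $i\in I_j$, and translate the result by $z_j$.
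This gives polynomials $q_j$ that vanish on the $j$-th cluster and satisfy
\begin{equation}\label{eq:volume}
\nu(\{q_j\le\varepsilon^2\})\le C_\gamma\,\varepsilon^\gamma\qquad\text{for }0<\gamma<\gamma_{N_j},\ 0<\varepsilon\le1.
\end{equation}
We set $Q\coloneqq\min\{1,q_1,\dots,q_J\}$.

\begin{lemma}\label{lem:concentration}
Along a clustered sequence, the following holds for $\sigma\in\M_+(\R^d)$.
\begin{enumerate}
\item There is a moderate $M$ such that $\int_BQ\d\sigma\le Md_K(\mu_x,\sigma)$ for every ball $B$ of radius one.
\item Let $0<b'<b$ and $d_K(\mu_x,\sigma)\le\lambda^{2b}$.
Then, $E_j\coloneqq\{q_j\le\lambda^{2b'}\}$ lies in a ball of negligible radius around $z_j$, and $\sigma(E_j)\simeq\theta_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We define
\[
h_j(y)\coloneqq\psi(y-z_j)\prod_{i\notin I_j}\frac{|y-x_i|^2}{|z_j-x_i|^2}\ge0.
\]
By \eqref{eq:poly}, both $h_j$ and $h_jq_j$ have moderate norms in $\H_K$.
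By \eqref{eq:smooth}, also $\Lip(h_j)$ is moderate.
Further, $h_j(z_j)=1$, and $h_jq_j$ vanishes at all particles.
\begin{enumerate}
\item There is an appreciable $r\le1$ such that $h_j\ge\frac12$ on the ball of radius $r$ around $z_j$ for each $j$.
Outside these balls, all particles are at distance at least $r/2$.
Let $z$ be the center of $B$ and
\[
h(y)\coloneqq\psi(y-z)\prod_{i=1}^N\frac{|y-x_i|^2}{(1+|z-x_i|)^2},
\]
so that $\|h\|_{\H_K}\le C$.
Since $1+|z-x_i|\le2+|y-x_i|$ for $y\in B$, we obtain
\[
Q\le2\sum_jh_jq_j+Cr^{-2N}h\qquad\text{on }B.
\]
The right-hand side is non-negative on $\R^d$, has a moderate norm in $\H_K$, and has integral zero with respect to $\mu_x$.
This yields the claim.
\item Since $q_j\ge\prod_{i\in I_j}|\cdot-x_i|^2$, each point of $E_j$ is within distance $\lambda^{b'/N}$ of the $j$-th cluster.
In particular, $h_j\simeq1$ uniformly on $E_j$.
It remains to note that
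\[
\langle h_j,\sigma\rangle\simeq\langle h_j,\mu_x\rangle\simeq\theta_j
\qquad\text{and}\qquad
\int_{\R^d\setminus E_j}h_j\d\sigma\le\lambda^{-2b'}\langle h_jq_j,\sigma-\mu_x\rangle\simeq0.\qedhere
\]
\end{enumerate}
\end{proof}

\subsection{Infinite Recession Constant}\label{sec:infinite}
For $\gamma>0$, we define the energy scale
\[
\En_\lambda(\gamma)\coloneqq\frac\gamma4\log\frac1\lambda\quad\text{if }\alpha=1,
\qquad
\En_\lambda(\gamma)\coloneqq\lambda^{-\frac{(\alpha-1)\gamma}{4+(\alpha-1)\gamma}}\quad\text{if }\alpha>1,
\]
which is increasing in $\gamma$ for $\lambda<1$.
Let $\diam(x)\coloneqq\max_{i,i'}|x_i-x_{i'}|$.

\begin{theorem}[Minimal energy and collapse]\label{thm:collapse}
Let $\alpha\ge1$.
\begin{enumerate}
\item For small $\lambda$, the function $D_N^\lambda$ attains its minimum, and $\min_xD_N^\lambda(x)=\En_\lambda(\gamma_N+o(1))$ as $\lambda\to0$.
\item There is $c>0$ such that, for all $\lambda<c$ and $x\in\R^{dN}$,
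\[
D_N^\lambda(x)\le\En_\lambda\Bigl(\Bigl(1+\frac1{2dN}\Bigr)\gamma_N\Bigr)\qquad\Longrightarrow\qquad\diam(x)\le\lambda^c.
\]
In particular, this applies to all minimizers.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $b(\gamma)\coloneqq(4+(\alpha-1)\gamma)^{-1}$.
Then, $\En_\lambda(\gamma)$ equals $b(\gamma)\gamma\ell$ for $\alpha=1$ and $\lambda^{-(\alpha-1)b(\gamma)\gamma}$ for $\alpha>1$.
First, we prove for every clustered sequence that
\begin{equation}\label{eq:key}
D_N^\lambda(x)\le\En_\lambda(\gamma)\qquad\Longrightarrow\qquad\gamma\ge\sum_{j=1}^J\theta_j\gamma_{N_j}.
\end{equation}
By \eqref{eq:apriori}, Lemma~\ref{lem:concentration}\,ii) applies to $\hat\sigma$ whenever $0<b'<b<b(\gamma)$.
The sets $E_j$ are disjoint, $\hat\sigma(E_j)\to\theta_j$, and \eqref{eq:volume} gives $\nu(E_j)\le\lambda^{b'\gamma_{N_j}-o(1)}$.
Since $f\ge0$ and $\hat\sigma\ll\nu$, Jensen's inequality implies
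\[
D_N^\lambda(x)\ge\sum_j\nu(E_j)f\Bigl(\frac{\hat\sigma(E_j)}{\nu(E_j)}\Bigr)\ge
\begin{cases}
\bigl(b'\sum_j\theta_j\gamma_{N_j}-o(1)\bigr)\ell,&\alpha=1,\\[1mm]
\lambda^{-(\alpha-1)b'\max_j\gamma_{N_j}+o(1)},&\alpha>1.
\end{cases}
\]
Comparing with $\En_\lambda(\gamma)$ and letting $b'\nearrow b(\gamma)$ proves \eqref{eq:key}.
\begin{enumerate}
\item The lower bound follows from \eqref{eq:key} because $\gamma_{N_j}\ge\gamma_N$.
For the upper bound, we insert the measures from Lemma~\ref{lem:competitor} with $\varepsilon=\lambda^{b(\gamma_N)}$ into \eqref{eq:primal}.
For $\alpha=1$, the resulting value is at most
\[
\gamma_N\log(1/\varepsilon)+C+C\varepsilon^4/\lambda\le\En_\lambda(\gamma_N)+C.
\]
For $\alpha>1$, it is at most $C\varepsilon^{-(\alpha-1)\gamma_N}+C\varepsilon^4/\lambda\le C\En_\lambda(\gamma_N)$.
To see that the minimum is attained, we test \eqref{eq:dual} with $p=t\psi(\cdot-x_i)$, $t>0$, where $|x_i|$ is maximal.
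By dominated convergence,
\[
\liminf_{|x|\to\infty}D_N^\lambda(x)\ge\sup_{t>0}\Bigl\{\frac tN-\frac\lambda2t^2\|\psi\|_{\H_K}^2\Bigr\}=\frac c\lambda,
\]
which exceeds the infimum for small $\lambda$.
\item Consider a clustered sequence with the stated energy bound.
If $J\ge2$, then some cluster has $2N_j\le N$.
Lemma~\ref{lem:gamma} gives $\gamma_N\le(1-\frac1{2d})\gamma_{N_j}$, so that $\gamma_{N_j}>(1+\frac1{2d})\gamma_N$.
As $\theta_j\ge1/N$, the sum in \eqref{eq:key} exceeds $(1+\frac1{2dN})\gamma_N$, which is a contradiction.
Hence, $J=1$ and $\diam(x)$ is negligible.
Remark~\ref{rem:uniform} concludes the proof.\qedhere
\end{enumerate}
\end{proof}

\begin{example}
Let $\alpha=1$.
By \eqref{eq:key}, any fixed configuration of distinct points, e.g., an exact sample from $\nu$, has energy at least $(\frac d4-o(1))\log\frac1\lambda$.
This exceeds the minimum by the factor $d/\gamma_N\sim(d!\,N)^{1/d}$.
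For $d=1$, the minimum is $(\frac1{4N}+o(1))\log\frac1\lambda$, and $J$ clusters cost asymptotically at least $J$ times as much.
\end{example}

For the KL divergence, we can also locate the point of collapse.

\begin{assumption}\label{as:V}
It holds $\alpha=1$ and $\d\nu=e^{-V}\d y$, where $V\in\C^2(\R^d)$ has a bounded Hessian and $V(y)\ge c|y|^2-C$.
\end{assumption}

\begin{lemma}\label{lem:lipschitz}
Let Assumption~\ref{as:V} hold, and consider a clustered sequence with $D_N^\lambda(x)=O(\ell)$.
Then, $|x|$ is moderate, and
\[
\langle\varphi,\hat\sigma\rangle\simeq\langle\varphi,\mu_x\rangle\simeq\sum_j\theta_j\varphi(z_j)
\]
for every sequence of functions $\varphi$ for which $|\varphi(0)|+\Lip(\varphi)$ is moderate.
\end{lemma}

\begin{proof}
Young's inequality $st\le f_1(t)+e^s-1$ with $s=c|y|^2$ and small $c$ gives $\int|y|^2\d\hat\sigma=O(\ell)$.
We apply Lemma~\ref{lem:concentration}\,ii) with $b=\frac15$ and $b'=\frac1{10}$.
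Since $\hat\sigma(E_j)\simeq\theta_j$, all $|z_j|$ are moderate, and so is $|x|$.
Outside $E\coloneqq\bigcup_jE_j$, we have $Q\ge\lambda^{1/5}$.
Hence, Lemma~\ref{lem:concentration}\,i) gives $\hat\sigma(B\setminus E)\le M\lambda^{1/5}$ for every unit ball $B$.
Splitting at the radius $R\coloneqq\lambda^{-1/(10d+10)}$, we get
\[
\int_{\R^d\setminus E}(1+|y|)\d\hat\sigma\le CR^{d+1}M\lambda^{1/5}+C\ell/R\simeq0.
\]
Since $\varphi\simeq\varphi(z_j)$ uniformly on $E_j$, which contains the $j$-th cluster, the claim follows.
\end{proof}

\begin{corollary}[Collapse to a mode]\label{cor:mode}
Let Assumption~\ref{as:V} hold.
There is $c>0$ such that, for $\lambda<c$, every minimizer $x$ of $D_N^\lambda$ satisfies $V(x_i)\le\min V+\lambda^c$ for all $i$.
In particular, if $V$ has a unique minimizer $y^*$, then $\mu_x$ converges weakly to $\delta_{y^*}$ as $\lambda\to0$.
\end{corollary}

\begin{proof}
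Consider a clustered sequence of minimizers.
By Theorem~\ref{thm:collapse}, we have $J=1$.
Let $y^*$ minimize $V$.
We translate both $\mu_x$ and $\hat\sigma$ by the moderate vector $w\coloneqq y^*-z_1$.
This leaves their MMD unchanged and changes $D_f(\hat\sigma\mid\nu)$ by $\langle\varphi,\hat\sigma\rangle$ with $\varphi\coloneqq V(\cdot+w)-V$.
Since $\Lip(\varphi)\le C|w|$ and $|\varphi(0)|\le C(1+|w|^2)$, minimality and Lemma~\ref{lem:lipschitz} give
$0\le\langle\varphi,\hat\sigma\rangle\simeq V(y^*)-V(z_1)$.
Thus, $V(x_i)\simeq\min V$ for all $i$, and Remark~\ref{rem:uniform} applies.
\end{proof}

\begin{remark}[Order of the limits]
Choosing $\sigma=\nu$ and independent samples $x_i$ from $\nu$ shows that $\inf_xD_N^\lambda(x)\le K(0,0)/(2\lambda N)$.
Hence, if $\lambda\to0$ and $\lambda N\to\infty$, both terms in \eqref{eq:primal} tend to zero along minimizers, and $d_K(\mu_x,\nu)\to0$.
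If instead $\lambda$ decays fast enough in terms of $N$, then the minimizers in Corollary~\ref{cor:mode} converge to $\delta_{y^*}$.
\end{remark}

\begin{remark}[Tight formulation and empirical targets]
The tight functional in \cite[App.~B]{SNRS} restricts \eqref{eq:primal} to probability measures $\sigma$.
It dominates $D_N^\lambda$, and the competitor from Lemma~\ref{lem:competitor} is admissible for it.
Thus, its infimum has the same asymptotics, and Theorem~\ref{thm:collapse}\,ii) carries over.
Next, let probability measures $\nu_M$, e.g., empirical ones, converge weakly to $\nu$.
For fixed $\lambda$, the maximizers in \eqref{eq:dual} lie in a fixed ball of $\H_K$, on which the functions $f^*\circ p$ are uniformly bounded and uniformly Lipschitz.
Hence, the particle functionals for $\nu_M$ converge uniformly to $D_N^\lambda$.
By the energy gap in Theorem~\ref{thm:collapse}, their minimizers have diameter at most $\lambda^c$ if $\lambda$ is small and $M$ is large in terms of $\lambda$.
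\end{remark}

\subsection{Finite Recession Constant}\label{sec:finite}
For $\alpha<1$, all empirical measures have the finite divergence $\frac1{1-\alpha}$.
Therefore, we consider the gain
\begin{equation}\label{eq:gain}
\Delta^\lambda(x)\coloneqq\frac1{1-\alpha}-D_N^\lambda(x)
=\max_{\sigma=\rho\nu+\sigma^s}\Bigl\{\frac{\int\rho^\alpha\d\nu+\alpha(1-\sigma(\R^d))}{1-\alpha}-\frac{d_K(\mu_x,\sigma)^2}{2\lambda}\Bigr\}.
\end{equation}
Here, clustering competes with spreading a small amount of mass over the whole target.

\begin{theorem}\label{thm:finite}
Let $0<\alpha<1$, let $\nu$ have compact support, and set $\beta_n\coloneqq\min\{(1-\alpha)\gamma_n,2\alpha\}$.
\begin{enumerate}
\item It holds $\sup_x\Delta^\lambda(x)=\lambda^{\beta_N/(4-\beta_N)+o(1)}$ as $\lambda\to0$.
\item Let $(1-\alpha)\gamma_N<2\alpha$, which is true for all large $N$.
Then, there is $c>0$ such that, for $\lambda<c$, every $x$ with $\Delta^\lambda(x)\ge\frac12\sup\Delta^\lambda$ has more than $N/2$ particles in a set of diameter $\lambda^c$.
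For $d=1$, this set can be chosen to contain all particles.
\end{enumerate}
\end{theorem}

\begin{proof}
The measure from Lemma~\ref{lem:competitor} has $\int\rho^\alpha\d\nu\ge c\varepsilon^{(1-\alpha)\gamma_N}$, and $\sigma=(1-\varepsilon^2)\mu_x+\varepsilon^2\nu$ has $\int\rho^\alpha\d\nu=\varepsilon^{2\alpha}$.
Thus, $\sup\Delta^\lambda\ge c\varepsilon^{\beta_N}-C\varepsilon^4/\lambda$.
Choosing $\varepsilon$ as a small multiple of $\lambda^{1/(4-\beta_N)}$ gives the lower bound in i).

Now, consider a clustered sequence with $n\coloneqq\max_jN_j$, and fix $0<\beta<\beta_n$.
We write $\hat\sigma=\rho\nu+\sigma^s$ and $\varepsilon^2\coloneqq d_K(\mu_x,\hat\sigma)=O(\sqrt\lambda)$.
H\"older's inequality yields
\[
\int\rho^\alpha\d\nu\le\Bigl(\int Q\rho\d\nu\Bigr)^{\frac\beta2}\Bigl(\int\rho\d\nu\Bigr)^{\alpha-\frac\beta2}\Bigl(\int Q^{-\frac\beta{2(1-\alpha)}}\d\nu\Bigr)^{1-\alpha}.
\]
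Since $\nu$ has compact support, the first integral is at most a moderate multiple of $\varepsilon^2$ by Lemma~\ref{lem:concentration}\,i), and the second is at most $C\langle\psi,\hat\sigma\rangle\le C$.
The third is bounded by \eqref{eq:volume}, because $\beta/(1-\alpha)<\gamma_n\le\gamma_{N_j}$.
Further, $h\coloneqq1-\prod_i(1-\psi(\cdot-x_i))$ is bounded in $L^2$, and $\hat h$ is supported in a fixed ball.
As $h\le1$ and $h(x_i)=1$, we get $1-\hat\sigma(\R^d)\le\langle h,\mu_x-\hat\sigma\rangle\le C\varepsilon^2$.
Altogether, $\Delta^\lambda(x)\le M\varepsilon^\beta-\varepsilon^4/(2\lambda)$ with a moderate $M$.
Maximizing over $\varepsilon$ and letting $\beta\nearrow\beta_n$, we obtain
\[
\Delta^\lambda(x)\le\lambda^{\beta_n/(4-\beta_n)-o(1)}.
\]
Since $\beta_n\ge\beta_N$, this completes i).
In the situation of ii), it forces $\beta_n=\beta_N$ and thus $\gamma_n=\gamma_N$.
By Lemma~\ref{lem:gamma}, this implies $n>N/2$, and it implies $n=N$ if $d=1$.
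Now, Remark~\ref{rem:uniform} applies.
\end{proof}

%--------------------------------------------------------------------------
\section{Collapse of Wasserstein Gradient Flows on the Line}\label{sec:flow}
%--------------------------------------------------------------------------
Since $D_N^\lambda$ is not convex, the flow \eqref{eq:flow} could a priori stop in a well-spread local minimum.
We show that this does not happen for wide kernels.
In this section, $d=1$ and Assumption~\ref{as:V} holds.
We write $p\coloneqq\hat p$, $T\coloneqq\mu_x-\hat\sigma=\mu_x-e^p\nu$ and
\[
\bar x\coloneqq\frac1N\sum_ix_i,\qquad\Var(x)\coloneqq\frac1N\sum_i(x_i-\bar x)^2,\qquad F(x)\coloneqq\Bigl(\frac1N\sum_ip'(x_i)^2\Bigr)^{1/2}.
\]
Further, we fix a smooth $\chi\colon\R\to[0,1]$ with support in $[-1,1]$ and $\chi=1$ on $[-\frac12,\frac12]$, and set $\chi_r\coloneqq\chi(\cdot/r)$.

\subsection{Attraction between Clusters}
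The idea is to test $T$ with $p'(y)/(y-\zeta)$, where $\zeta$ is a critical point of $p$ between two clusters.
This function is smooth, while the vector field $1/(y-\zeta)$ detects the force across the gap.
First, we extend the MMD bound to test functions outside $\H_K$.

\begin{lemma}\label{lem:hermite}
There is $C=C(N,K)$ such that, for all $x\in\R^N$, $\sigma\in\M_+(\R)$ and $\varphi\in\C^{2N}(\R)$ with support in $\bigcup_i[x_i-1,x_i+1]$,
\[
|\langle\varphi,\mu_x-\sigma\rangle|\le C\|\varphi\|_{\C^{2N}}\,d_K(\mu_x,\sigma).
\]
\end{lemma}

\begin{proof}
By a partition of unity and translation invariance, it suffices to treat $\varphi$ with support in $[-1,1]$ and $\|\varphi\|_{\C^{2N}}\le1$, for arbitrary $x$.
Let
\[
w(y)\coloneqq\psi(y)\prod_{|x_i|>2}(1-y/x_i)^2,\qquad\omega(y)\coloneqq\prod_{|x_i|\le2}(y-x_i).
\]
Since $w\ge c$ on $[-1,1]$, the function $\varphi/w$, extended by zero, is bounded in $\C^{2N}$.
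Let $P$ be its Hermite interpolant at the zeros of $\omega^2$, counted with multiplicity, where $P\coloneqq0$ if there are none.
Divided differences are bounded by derivatives, so Newton's formula gives $\|P\|\le C$ and $|\varphi-wP|\le Cw\omega^2$ on $\R$.
As $w\omega^2$ vanishes at all particles, we get
\[
|\langle\varphi,\mu_x-\sigma\rangle|\le|\langle wP,\mu_x-\sigma\rangle|+C|\langle w\omega^2,\mu_x-\sigma\rangle|,
\]
and the claim follows from \eqref{eq:poly}.
\end{proof}

Consider a clustered sequence with $D_N^\lambda(x)=O(\ell)$.
The interaction force on the $j$-th cluster is $-G_j$, where
\[
G_j\coloneqq\frac1N\sum_{i\in I_j}\bigl(p'(x_i)-V'(x_i)\bigr).
\]
Since $\partial_yK(y,w)$ is antisymmetric and $\lambda p=m_T$, we have $\langle p',T\rangle=0$.
Integration by parts gives $\langle p',\hat\sigma\rangle=\langle V',\hat\sigma\rangle$.
Hence, by Lemma~\ref{lem:lipschitz},
\begin{equation}\label{eq:total}
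\sum_jG_j=\langle V',\hat\sigma-\mu_x\rangle\simeq0.
\end{equation}
We call the sequence \emph{slow} if, in addition, $F(x)$ is moderate.
Let $v\in\C_c^\infty(\R)$ have a moderate $\C^2$ norm and support in $\bigcup_i[x_i-1,x_i+1]$.
For slow sequences, integration by parts and Lemma~\ref{lem:lipschitz} yield
\begin{equation}\label{eq:field}
\langle vp',T\rangle=\langle vp',\mu_x\rangle+\langle v'-vV',\hat\sigma\rangle\simeq\sum_j\bigl(G_jv(z_j)+\theta_jv'(z_j)\bigr).
\end{equation}

\begin{lemma}\label{lem:slow}
Every slow sequence has a subsequence along which, after renumbering, $z_1<\dots<z_J$ and the following holds.
\begin{enumerate}
\item We have $\lambda\|p\|_{\H_K}^2\le2$.
\item There are $\zeta_j\in(z_j,z_{j+1})$, $j=1,\dots,J-1$, with $p'(\zeta_j)=0$ and an appreciable $\delta>0$ such that $[\zeta_j-2\delta,\zeta_j+2\delta]$ contains no particle and $p\le-\lambda^{-1/4}$ on this interval.
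\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:apriori} and \eqref{eq:smooth}, each $\C^k$ norm of $\sqrt\lambda\,p$ is $O(\sqrt\ell)$.
Further, for $\varphi$ as in Lemma~\ref{lem:hermite},
\begin{equation}\label{eq:order}
\lambda^{-1/2}|\langle\varphi,T\rangle|\le C\sqrt\ell\,\|\varphi\|_{\C^{2N}}.
\end{equation}

\textbf{Step 1:} \textit{Values of $p$ near the particles.}
Since $|p'|\le1/\lambda$, we have for every $y$ that
\[
\lambda\exp\Bigl(p(y)-1-\max_{[y,y+1]}V\Bigr)\le\hat\sigma([y,y+\lambda])\le\hat\sigma(\R)\le2.
\]
As $|x|$ is moderate, $p$ has a moderate upper bound on $\bigcup_i[x_i-1,x_i+1]$.
Moreover, \eqref{eq:dual} and $D_N^\lambda\ge0$ imply $\langle p,\mu_x\rangle\ge-1$.
Hence, all $p(x_i)$ are moderate.

\textbf{Step 2:} \textit{Order of vanishing.}
Fix $j$ and use a coordinate in which $z_j=0$.
Let $r_0\le1$ be appreciable and at most a third of all distances between the points $z_1,\dots,z_J$.
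We set $g\coloneqq\sqrt\lambda\,(p-p(0))$.
Along a subsequence, each of $g'(0),\dots,g^{(2N)}(0)$ is negligible or appreciable.
Let $k$ be the order of the first appreciable one, and $k\coloneqq2N+1$ if there is none.
By Taylor's formula,
\[
g(y)=P(y)+y^ku(y),\qquad u(0)=g^{(k)}(0)/k!,
\]
where the polynomial $P$ has negligible coefficients and each $\C^m$ norm of $u$ is $O(\sqrt\ell)$.
Suppose that $k=2N+1$, and let $r\coloneqq\min\{r_0,\ell^{-2}\}$.
Then, $\|\chi_ryg'\|_{\C^{2N}}\le Cr\sqrt\ell$ up to a negligible term, so that $\langle\chi_ryp',T\rangle\to0$ by \eqref{eq:order}.
But \eqref{eq:field} gives $\langle\chi_ryp',T\rangle\simeq\theta_j$.
Hence, $k\le2N$ and $u(0)$ is appreciable.

\textbf{Step 3:} \textit{Proof of i).}
We choose an appreciable $r\le r_0$ such that $|u|$ and $|ku+yu'|$ are at least $|u(0)|/2$ on $[-r,r]$, and define
\[
v\coloneqq\chi_r\,\frac{yu}{ku+yu'}.
\]
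Then, $v(0)=0$, $v'(0)=1/k$, and $v$ has a moderate $\C^{2N}$ norm.
Further, $vg'-\chi_rg=vP'-\chi_rP$ has a negligible $\C^{2N}$ norm.
By Step~1 and Lemma~\ref{lem:lipschitz}, we have $p(0)\langle\chi_r,T\rangle\simeq0$.
Thus, \eqref{eq:order} and \eqref{eq:field} give
\[
\langle\chi_rp,T\rangle\simeq\lambda^{-1/2}\langle\chi_rg,T\rangle\simeq\langle vp',T\rangle\simeq\theta_j/k\le\theta_j.
\]
Let $\tilde\chi$ be the sum of these cutoff functions over all clusters.
It takes values in $[0,1]$ and equals one at all particles.
Since $-se^s\le e^{-1}$, we obtain
\[
\lambda\|p\|_{\H_K}^2=\langle p,T\rangle=\langle\tilde\chi p,T\rangle-\int(1-\tilde\chi)pe^p\d\nu\le1+e^{-1}+o(1).
\]

\textbf{Step 4:} \textit{Proof of ii).}
Let $j<J$ and let $r$ be as in Step~3.
The value $g(r)=P(r)+r^ku(r)$ is appreciable.
By Step~1, it has a negligible upper bound, so it is negative.
Let $\zeta_j$ minimize $p$ on $[z_j,z_{j+1}]$.
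Then, $s\coloneqq-\sqrt\lambda\,p(\zeta_j)$ is positive and appreciable.
Since $\Lip(\sqrt\lambda\,p)$ is moderate, we have $\sqrt\lambda\,p\le-s/2\le-\lambda^{1/4}$ on an interval of appreciable radius around $\zeta_j$.
By Step~1, this interval contains no particle.
In particular, $\zeta_j$ is an interior minimizer, so that $p'(\zeta_j)=0$.
\end{proof}

\begin{proposition}[Attraction]\label{prop:attraction}
There is $C_*=C_*(N,K)$ such that every slow sequence with $J\ge2$ has a subsequence along which
\[
\frac1N\sum_{i=1}^N(x_i-\bar x)\bigl(p'(x_i)-V'(x_i)\bigr)\ge\sqrt{\frac2N}-C_*\Var(x)-o(1).
\]
\end{proposition}

\begin{proof}
We pass to the subsequence from Lemma~\ref{lem:slow} and fix $k\in\{1,\dots,J-1\}$.
The cutoff function $\eta\coloneqq1-\prod_i(1-\chi(\cdot-x_i))$ equals one near all particles.
Since $p'(\zeta_k)=0$, the function
\[
\varphi(y)\coloneqq\eta(y)\frac{p'(y)}{y-\zeta_k}=\eta(y)\int_0^1p''\bigl(\zeta_k+s(y-\zeta_k)\bigr)\d s
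\]
satisfies $\|\varphi\|_{\C^{2N}}\le C\|p\|_{\H_K}$.
As $d_K(\mu_x,\hat\sigma)=\lambda\|p\|_{\H_K}$, Lemmas~\ref{lem:hermite} and~\ref{lem:slow}\,i) give $|\langle\varphi,T\rangle|\le C_1$ with $C_1=C_1(N,K)$.
Now, let
\[
v(y)\coloneqq\eta(y)\frac{1-\chi_\delta(y-\zeta_k)}{y-\zeta_k}.
\]
The difference $\varphi-vp'$ is bounded by $1/\lambda$ and supported in $[\zeta_k-\delta,\zeta_k+\delta]$.
This interval contains no particle and has $\hat\sigma$-mass at most $\exp(-\lambda^{-1/4})$.
Hence, $\langle vp',T\rangle\simeq\langle\varphi,T\rangle$, and \eqref{eq:field} implies
\begin{equation}\label{eq:pole}
\sum_j\frac{G_j}{z_j-\zeta_k}\ge\sum_j\frac{\theta_j}{(z_j-\zeta_k)^2}-C_1-1.
\end{equation}

To combine these inequalities, we use the partial fraction decompositions
\[
R(y)\coloneqq\frac{\prod_{j=1}^J(y-z_j)}{\prod_{k=1}^{J-1}(y-\zeta_k)}=y-b-\sum_k\frac{c_k}{y-\zeta_k},\qquad\frac1{R(y)}=\sum_j\frac{w_j}{y-z_j}.
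\]
Since zeros and poles interlace, all $c_k$ and $w_j$ are positive.
Expanding at infinity yields $\sum_jw_j=1$, $b=\sum_jw_jz_j$ and
\[
\sum_kc_k=\sum_jw_j(z_j-b)^2\le\sum_jw_j(z_j-\bar x)^2\le N\Var(x).
\]
Moreover, $R(z_j)=0$ and $R'(z_j)=1/w_j$ mean that
\[
\sum_k\frac{c_k}{z_j-\zeta_k}=z_j-b,\qquad\sum_k\frac{c_k}{(z_j-\zeta_k)^2}=\frac1{w_j}-1.
\]
We multiply \eqref{eq:pole} by $c_k$ and sum over $k$.
With $C_*\coloneqq N(C_1+1)$, this gives
\[
\sum_j(z_j-b)G_j\ge\sum_j\frac{\theta_j}{w_j}-1-C_*\Var(x).
\]
By \eqref{eq:total} and since $|x|$ and $F(x)$ are moderate, the left-hand side differs from the one in the assertion by a negligible term.
Finally, the Cauchy-Schwarz inequality and $\frac1N\le\theta_1\le1-\frac1N$ imply
\[
\sum_j\frac{\theta_j}{w_j}-1\ge\Bigl(\sum_j\sqrt{\theta_j}\Bigr)^2-1\ge2\sqrt{\theta_1(1-\theta_1)}\ge\frac{2\sqrt{N-1}}N\ge\sqrt{\frac2N}.\qedhere
\]
\end{proof}

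\subsection{Collapse in Finite Time}
The flow has only an energy of order $\log(1/\lambda)$ to dissipate.
Therefore, the times at which it is fast have almost no effect, and we do not need to resolve the collisions.

\begin{theorem}\label{thm:flow}
Let $d=1$, let Assumption~\ref{as:V} hold, and set $\kappa\coloneqq\inf V''\in\R$.
Let $x^{(0)}\in\R^N$ have variance $S_0$ with
\begin{equation}\label{eq:initial}
(C_*-\kappa)S_0\le\frac1{2\sqrt N}.
\end{equation}
Then, there is $c>0$ such that, for all $\lambda<c$, the solution of \eqref{eq:flow} starting in $x^{(0)}$ satisfies
\begin{alignat*}{2}
\Var(x(t))&\le\max\Bigl\{S_0-\frac t{\sqrt N},0\Bigr\}+\lambda^c\qquad&&\text{for all }t\ge0,\\
\bigl|\dot{\bar x}(t)+V'(\bar x(t))\bigr|&\le\lambda^c&&\text{for all }t\ge\sqrt NS_0.
\end{alignat*}
\end{theorem}

\begin{proof}
Spreading each particle uniformly over an interval of length $\sqrt\lambda$ shows that $D_N^\lambda(x^{(0)})\le A\ell$ for some constant $A$.
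Along the flow, $\frac{\d}{\d t}D_N^\lambda=-F^2$.
Hence, $D_N^\lambda(x(t))\le A\ell$ and $\int_0^\infty F^2\d t\le A\ell$.
For $S(t)\coloneqq\Var(x(t))$, we have
\[
\dot S=-\frac2N\sum_i(x_i-\bar x)p'(x_i),\qquad|\dot S|\le2\sqrt S\,F.
\]
If $S_0=0$, then $S\equiv0$, so let $S_0>0$ for the first assertion.
We claim that there is $c_1>0$ such that, for $\lambda<c_1$,
\begin{equation}\label{eq:decay}
F\le\lambda^{-c_1}\quad\text{and}\quad\lambda^{c_1}\le S\le\tfrac32S_0\qquad\Longrightarrow\qquad\dot S\le-1/\sqrt N.
\end{equation}
Otherwise, counterexamples for $c_1=1,\frac12,\frac13,\dots$ contain a slow sequence with appreciable variance, so that $J\ge2$.
Since $\frac1N\sum_i(x_i-\bar x)V'(x_i)\ge\kappa S$, Proposition~\ref{prop:attraction} and \eqref{eq:initial} give along a subsequence
\[
-\frac12\dot S\ge\sqrt{\frac2N}-(C_*-\kappa)S-o(1)\ge\frac{\sqrt2-3/4}{\sqrt N}-o(1).
\]
As $\sqrt2-\frac34>\frac12$, this is a contradiction.

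Let $t^*\in(0,\infty]$ be the first time with $S=\frac32S_0$, and let $B$ be the set of times before $t^*$ with $F>\lambda^{-c_1}$.
Then,
\[
\int_B\Bigl(|\dot S|+\frac1{\sqrt N}\Bigr)\d t\le C\int_BF\d t\le C\lambda^{c_1}\int_0^\infty F^2\d t\le C\lambda^{c_1}\ell.
\]
For $t<t^*$, let $s$ be the last time in $[0,t]$ with $S(s)\le\lambda^{c_1}$, and $s\coloneqq0$ if there is none.
Using \eqref{eq:decay} on $(s,t)\setminus B$, we get
\[
S(t)\le S(s)-\frac{t-s}{\sqrt N}+C\lambda^{c_1}\ell\le\max\Bigl\{S_0-\frac t{\sqrt N},\lambda^{c_1}\Bigr\}+C\lambda^{c_1}\ell.
\]
For small $\lambda$, this shows that $t^*=\infty$ and proves the first assertion.

By \eqref{eq:total} and Remark~\ref{rem:uniform}, there is $c_2>0$ with $|\dot{\bar x}+\frac1N\sum_iV'(x_i)|\le\lambda^{c_2}$ at all times, provided that $\lambda<c_2$.
Since $|\frac1N\sum_iV'(x_i)-V'(\bar x)|\le\|V''\|_\infty\sqrt S$, the second assertion follows from the first after decreasing $c$.
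\end{proof}

\begin{remark}[Kernel width]
By the change of variables $y\mapsto y/h$, the constant $C_*$ can be replaced by $C_*/h^2$ for the kernel $K(\cdot/h,\cdot/h)$.
Hence, for convex $V$, condition \eqref{eq:initial} holds for any given initial configuration once $h$ is large.
If $\kappa>0$, e.g., for a Gaussian target, and $h^2\ge C_*/\kappa$, then it holds for \emph{all} initial configurations.
The potential alone does not explain the collapse, since $\dot y=-V'(y)$ cannot merge two points in finite time, and since \eqref{eq:initial} allows $\kappa<0$.
\end{remark}

%--------------------------------------------------------------------------
\section{Conclusions and Limitations}\label{sec:conclusions}
%--------------------------------------------------------------------------
For a fixed number of particles and a smooth kernel, removing the MMD regularization turns the approximation of a density into a search for a single point.
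We have found the exact exponent of the optimal energy for all Tsallis divergences in every dimension, and we have shown that the gradient flow of the regularized KL divergence on the line realizes the collapse in finite time.
Thus, a schedule that decreases $\lambda$ has to take the number of particles into account.

Our thresholds for $\lambda$ come from compactness arguments and are not explicit.
They may be very small for many particles in low dimensions: for $d=\alpha=1$, our nearly optimal configuration has a diameter of order $\lambda^{1/(4N)}$.
In particular, our results do not apply to the experiments in \cite{SNRS}, where the target has as many atoms as there are particles.
It would be useful to find the critical scaling of $\lambda$ in terms of $N$.

Theorem~\ref{thm:flow} is restricted to $d=\alpha=1$, and its proof uses the interlacing of clusters and critical points.
Whether the flow collapses in higher dimensions, as the minimizers do, remains open.
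So does the behavior for kernels of low smoothness, which cannot exploit matching moments of high order.

\end{document}
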